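# Plausible Screening of Convex Functions on Large Integer Grids: Sharp Thresholds for the Number of Simulated Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity lets a simulation user rule out solutions that were never simulated. We determine how many solutions must be simulated to do so when the solution space is a grid with $d$ variables and $B$ levels per variable. Our main result is a worst-case law as $d\to\infty$. It assumes normal outputs, at most $2^d$ near-optimal solutions, $B/\log d\to\infty$, and mild growth limits on $B$, the noise, and the range of the performance function. Suppose $e^L$ solutions are simulated. If $L$ is below $3d/B$ by a constant factor, no valid procedure screens out asymptotically more than its error allowance. If $L$ is above $3d/B$ by a constant factor, sequential Plausible Screening removes almost every solution. In that range, the smallest fraction that a single-stage procedure with confidence $1-\alpha$ can retain is asymptotically $(1-\alpha)\Phi\big(-\sqrt{L(L-3d/B)/d}\big)$. Randomized designs made of tightly clustered solutions attain these exponents. Designs with uniformly distributed points need a budget exponential in $d$, however fine the grid.

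## 1 Introduction

Many simulation models have integer-ordered inputs, such as staffing levels, buffer sizes, or stock quantities, and far more candidate solutions than could ever be run. Subset selection [Gupta, 1965, Nelson et al., 2001] discards inferior solutions with a statistical guarantee, but it needs output from each of them. Plausible Screening (PS), developed by Eckman et al. [2022] from an idea of Plumlee and Nelson [2018], does not. If the performance function is known to be convex, PS discards every solution that is not the minimizer of some convex function compatible with the data. In one four-dimensional example, it removed about 80% of 316,251 integer solutions after simulating 100.

The guarantees of PS protect the optimum but do not say how much will be removed. Eckman et al. [2022] therefore ask where the simulated solutions should be placed, how a budget should be divided between solutions and replications, and what sequential experimentation could add. Behind these questions is a more basic one: when does convexity make screening affordable in high dimension, for PS or for any other method?

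We answer this question for the grid with $d$ variables and $B$ levels per variable, under the assumptions of Theorem 1. The budget needed has two sources. The first is the resolution of the grid. Screening out any fixed fraction beyond the error allowance takes about $e^{3d/B}$ simulated solutions, even sequentially and without noise. With a slightly larger exponent, sequential PS screens out nearly everything. The second source is commitment to a single stage. To remove a fraction $\Phi(t)\ge 1/2$ in one stage, PS needs about $e^L$ solutions, where

$$L\,(L-3d/B)=t^2d .$$

No valid procedure has a better exponent, apart from the freedom to return the empty set with probability $\alpha$.

The first cost has a simple cause. On a grid, the slope of a curved function is determined only up to its second differences, and this uncertainty accumulates over the $d$ coordinates. The main work is to show that no convex function in our class is harder than a function of the distance to a point. We do so with a summation-by-parts identity in which the uncertainty caused by curvature is offset by the slope that the same curvature produces.

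Later work on plausible inference has added gradient estimators [Eckman et al., 2021] and estimated Lipschitz constants [Keslin et al., 2024]. We know of no published bound on the fraction screened in terms of dimension and budget. The closest deterministic work is that of Larson et al. [2021]. They minimize convex functions from values at integer points using secant cuts that are valid on cones, and they report that certifying optimality is already difficult in five dimensions. The cuts we use are of their type. Veselov et al. [2020] give a polynomial algorithm in fixed dimension. Lower bounds of order $2^d$ are known for solving integer convex problems [Basu, 2023, Basu et al., 2023], but they concern finding an optimum and leave open the cost of discarding half of the grid. Zhang et al. [2023] obtain polynomial simulation budgets for optimization under the stronger property of $L^\natural$-convexity.

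The exponent $\sqrt d$ in our single-stage law has a geometric precedent. Matoušek [2002] showed that meeting every convex set of constant measure can take $e^{c\sqrt d}$ points. Our single-stage lower bound adapts his balance between central and peripheral points, together with the hidden random direction used in lower bounds for parallel optimization [Nemirovski, 1994]. Our sequential design follows the center-of-gravity method [Levin, 1965, Newman, 1965].

Section 2 formulates the problem and states the main theorem. Section 3 gives limits that apply to all procedures, and Section 4 gives designs under which PS attains them. Section 5 draws consequences for experimental design, and Section 6 lists open questions. Proofs appear in the appendices.

## 2 Setting and Goals

This section describes the simulation experiment, the procedures we compare, and the criterion used to compare them.

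### 2.1 Stochastic Simulation on a Grid

Let $B\ge2$ be an integer. We center the levels at zero and write

$$I=\{-\tfrac{B-1}{2},-\tfrac{B-1}{2}+1,\dots,\tfrac{B-1}{2}\},\qquad \mathcal X=I^d .$$

Only solutions in $\mathcal X$ can be simulated. Let $\pi$ be the uniform distribution on $\mathcal X$, so that $\pi(\mathcal S)$ is the fraction of solutions in $\mathcal S$. We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function.

As in Eckman et al. [2022], a function $m$ on $\mathcal X$ is *convex* if every $y\in\mathcal X$ has a subgradient $\xi$, meaning that $m(x)\ge m(y)+\langle\xi,x-y\rangle$ for all $x\in\mathcal X$. Let $\mathscr M$ be the set of convex functions. The performance function $\mu$ belongs to $\mathscr M$, and its minimizers are the acceptable solutions.

Replications are independent, and those at $x$ are normal with mean $\mu(x)$ and variance $\Sigma(x)\in(0,\kappa^2]$. Our lower bounds allow $\Sigma$ to be known. Our procedures use only the bound $\kappa$.

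### 2.2 Screening Procedures

A *procedure with budget $k$* simulates at most $k$ distinct solutions and returns a subset $\mathcal S\subseteq\mathcal X$. It may randomize. It is *single-stage* if its experimental set is drawn before any output is seen.

**Definition 1 (Validity)** *A procedure is* valid *if $\mathbb P_m(x\in\mathcal S)\ge1-\alpha$ for every $m\in\mathscr M$ and every minimizer $x$ of $m$.*

We use PS with the $d^\infty_{\mathsf n}$ discrepancy. At most $k$ batches of $n$ fresh replications are taken, with batch $j$ at solution $x_j$ giving sample mean $\widehat\mu_j$ and standard deviation $\widehat\sigma_j$. Let $\mathsf D$ be the $1-\alpha$ quantile of the largest absolute value among $k$ independent $t_{n-1}$ variables. A function $m\in\mathscr M$ is *plausible* if

$$\sqrt n\,|\widehat\mu_j-m(x_j)|\le \mathsf D\,\widehat\sigma_j\quad\text{for every batch } j,$$

and $\mathcal S^{\rm PS}$ is the set of all minimizers of plausible functions.

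Given the past, each studentized error has the $t_{n-1}$ distribution. Hence $\mu$ is plausible with probability at least $1-\alpha$, and PS is valid even when the $x_j$ are chosen sequentially.

### 2.3 The Fraction of Solutions Retained

When $\mu$ is constant every solution must be protected, so screening power has to be measured on a smaller class. We choose units in which a performance difference of one is meaningful.

**Definition 2 (Minimax retained fraction)** *Let $\mathscr M_\kappa$ consist of those $\mu\in\mathscr M$ for which $\max\mu-\min\mu\le\kappa$ and at most $2^d$ solutions satisfy $\mu(x)<\min\mu+1$. Define*

$$R_{\rm seq}(k)=\inf\ \sup_{\mu\in\mathscr M_\kappa}\mathbb E_\mu[\pi(\mathcal S)],$$

*where the infimum is over valid procedures with budget $k$. Define $R_{\rm one}(k)$ in the same way over single-stage procedures.*

The class $\mathscr M_\kappa$ imposes no smoothness, and it includes the indifference-zone case of a single best solution. Validity is still required over all of $\mathscr M$. Returning $\emptyset$ with probability $\alpha$ and $\mathcal X$ otherwise shows that $R_{\rm seq}\le R_{\rm one}\le1-\alpha$.

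Throughout, put

$$L=\log k,\qquad L_0=\frac{3d}{B},\qquad L_t=\frac{L_0}{2}+\sqrt{\frac{L_0^2}{4}+t^2d}\quad(t\ge0),$$

so that $L_t(L_t-L_0)=t^2d$.

**Theorem 1** *Fix $\alpha\in(0,1)$. Let $d\to\infty$, with $B$, $k$, and $\kappa\ge(dB)^2$ depending on $d$ in such a way that $\log\kappa=o(\min\{B,\sqrt d,L\})$.*

*(a) If $\limsup L/L_0<1$, then $R_{\rm seq}(k)\to1-\alpha$ and $R_{\rm one}(k)\to1-\alpha$.*

*(b) If $\liminf L/L_0>1$, then $R_{\rm seq}(k)\to0$.*

*(c) If $\liminf L/L_0>1$ and $\sqrt{L(L-L_0)/d}\to t\in[0,\infty]$, then $R_{\rm one}(k)\to(1-\alpha)\Phi(-t)$.*

*The same statements hold if $k$ bounds the total number of replications.*

When $\kappa$ is polynomial in $d$, the growth condition says only that $B$ and $L$ grow faster than $\log d$.

## 3 Limits on Screening

Given $\mu\in\mathscr M$, call $y$ a *witness against $x$* if $\mu(y)<0$ or if every subgradient $\xi$ of $\mu$ at $y$ satisfies $\mu(y)+\langle\xi,x-y\rangle>0$. Without a witness, the data cannot exclude that $x$ is optimal with performance zero.

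**Lemma 1** *For every valid procedure, every $\mu\in\mathscr M$, and every $x\in\mathcal X$,*

$$\mathbb P_\mu(x\in\mathcal S)\ge1-\alpha-\mathbb P_\mu(\text{a witness against $x$ is simulated}).$$

Witnesses are rare even for the simplest quadratic. Since $\|w\|^2\ge\|w\|_1$ for integer vectors $w$, every vector in $y+[-\frac12,\frac12]^d$ is a subgradient of $\|\cdot\|^2/2$ at $y$. This freedom lowers the extrapolated value at $x$ by $\|x-y\|_1/2$, which is typically at least about $dB/8$.

**Proposition 1** *Let $d\ge1$ and $B\ge2$, and let $\mu$ be a positive multiple of $\|x\|^2$. Every valid procedure with budget $k$ satisfies*

$$\mathbb E_\mu[\pi(\mathcal S)]\ge1-\alpha-k\,e^{-d/(16B)} .$$

*If the procedure is single-stage and each of its $k$ design points is marginally uniform on $\mathcal X$, then*

$$\mathbb E_\mu[\pi(\mathcal S)]\ge1-\alpha-k\,e^{-d/14} .$$

The sharp constants come from increasing convex functions of the squared distance to a point. For single-stage procedures, that point is chosen at random.

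**Theorem 2** *Let $d$, $B$, and $k$ tend to infinity, with $\kappa\ge(dB)^2$.*

*(a) If $\limsup L/L_0<1$, then $R_{\rm seq}(k)\to1-\alpha$.*

*(b) If $\liminf L/L_0>1$ and $\sqrt{L(L-L_0)/d}\to t<\infty$, then $\liminf R_{\rm one}(k)\ge(1-\alpha)\Phi(-t)$.*

These results are proved in Appendix A. They remain true when performances are observed without error.

## 4 Experimental Designs for Plausible Screening

This section constructs designs under which PS matches Theorem 2.

### 4.1 Screening with Crosses

Call $y$ *interior* if $y$ and its $2d$ neighbors $y\pm e_i$ lie in $\mathcal X$, and call these $2d+1$ solutions the *cross* centered at $y$. For $m\in\mathscr M$, put

$$g_i=\tfrac12\big(m(y+e_i)-m(y-e_i)\big),\qquad \Delta_i=m(y+e_i)-2m(y)+m(y-e_i)\ge0 .$$

Every subgradient $\xi$ at $y$ satisfies $|\xi_i-g_i|\le\Delta_i/2$. Therefore

$$m(x)-m(y)\ \ge\ c_m(y,x)\equiv\langle g,x-y\rangle-\frac12\sum_{i=1}^d\Delta_i|x_i-y_i| . \tag{1}$$

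We say that $y$ *cuts* $x$ if $y$ is interior and $c_\mu(y,x)\ge1/\kappa$. This margin is large enough to survive estimation error.

**Lemma 2** *For all $\alpha,\eta\in(0,1)$ there is a $\kappa_0$ with the following property. Suppose $\kappa\ge\max\{\kappa_0,dB\}$, $\log k\le\kappa^2/4$, and $n=\lceil\kappa^9\rceil$. With probability at least $1-\eta$, at every point of the experiment, $\mathcal S^{\rm PS}$ excludes all solutions cut by the centers of the crosses simulated so far.*

### 4.2 Binomial Designs

Call a random point $Y$ *$N$-binomial with bias at most $r$* if its coordinates are independent, take values in $I+\mathbb Z$, and are shifted ${\rm Bin}(N,q_i)$ variables with $|q_i-\frac12|\le r$. Both designs below draw centers of this kind. They take $\lceil\kappa^9\rceil$ replications at each solution of each cross and skip centers that are not interior.

(D1) *Single-Stage Design.* Let $N$ be the smallest integer with $N\equiv B-1\pmod 2$ and
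$$N\ge N_t\equiv\sqrt{B^2/4+t^2B^4/(9d)} .$$
To generate a center, draw $w$ uniformly from the integer vectors with at most $J$ nonzero entries and $\|w\|_\infty\le B/2$. Then set $Y_i=w_i+{\rm Bin}(N,\frac12)-N/2$, independently for each $i$. Generate $K$ independent centers.

(D2) *Sequential Design.* Let $N=\lceil B/2\rceil$. Stop when $\pi(\mathcal S^{\rm PS})\le\varepsilon$ or a preset number of stages has been run. Otherwise, draw $K$ independent $N$-binomial centers with bias at most $1/N$ and mean equal to the centroid of the current $\mathcal S^{\rm PS}$, simulate their crosses, and repeat.

The values of $J$ and $K$ and the number of stages are set in Appendix D. The value of $J$ and the number of stages do not depend on $d$, $B$, or $\kappa$.

### 4.3 Statistical Guarantees

**Theorem 3** *For all $t\ge0$, $\varepsilon\in(\Phi(-t),1)$, and $\alpha,\eta\in(0,1)$, there is a constant $C$ with the following property. If $\kappa\ge dB$ and $(1/B+t/\sqrt d)\log\kappa\le1/C$, then (D1) uses at most $\kappa^Ce^{(1+\eta)L_t}$ replications, and*

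$$\mathbb P_\mu\big(\pi(\mathcal S^{\rm PS})>\varepsilon\big)\le\eta\quad\text{for all }\mu\in\mathscr M_\kappa .$$

**Theorem 4** *For all $\varepsilon,\alpha,\eta\in(0,1)$, there is a constant $C$ with the following property. If $\kappa\ge dB$ and $B\ge C\log\kappa$, then (D2) uses at most $C$ stages and $\kappa^Ce^{(1+\eta)3d/B}$ replications, and*

$$\mathbb P_\mu\big(\pi(\mathcal S^{\rm PS})>\varepsilon\big)\le\eta\quad\text{for all }\mu\in\mathscr M_\kappa .$$

Both theorems rest on a statement about one random cross. The solutions that survive earlier cuts need not form a convex set, so the statement must cover arbitrary sets. An *$M$-density on $A$* is a probability density $\varphi\le M$ with respect to $\pi$ that vanishes outside $A$. Its mean is $z_\varphi=\sum_x x\,\varphi(x)\pi(x)$. Put

$$\Lambda(N)=\frac{3d\,(2N+B)^2}{8NB^2}.$$

**Proposition 2** *For all $M\ge1$ and $\eta\in(0,1)$, there are $r\in(0,\eta/2)$ and $C$ with the following property. Suppose $\kappa\ge dB$, $N\ge B/2$, and $N\log\kappa\le B^2/C$. Let $\varphi$ be an $M$-density on $A\subseteq\mathcal X$. Let $Y$ be $N$-binomial with bias at most $r$ and $\|\mathbb EY-z_\varphi\|\le rB$. Then for every $\mu\in\mathscr M_\kappa$, with probability at least $\kappa^{-3}$,*

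$$\pi\{x\in A: Y\text{ cuts }x\}\ \ge\ \kappa^{-1}e^{-(1+\eta)\Lambda(N)} .$$

The form of $\Lambda$ can be explained informally. Let $Y$ have mean zero and coordinate variance $s^2=N/4$. The curvature penalty in (1) is about $\frac B8\sum_i\Delta_i$, and summation by parts gives $s^2\,\mathbb E\sum_i\Delta_i=\mathbb E\langle g,Y\rangle$. On average, the cross therefore acts like a halfspace through the dilated point $(1+B/(8s^2))Y$. Every such halfspace should contain a fraction at least about $e^{-\Lambda(N)}$ of the grid. The exponent is smallest at $N=B/2$, where it equals $3d/B$. Appendix C gives the proof, which carries out the averaging only over centers whose dilations lie well inside $A$.

## 5 Consequences for Experimental Design

Theorems 2–4 and Proposition 1 identify when screening is possible with a polynomial budget.

**Corollary 1** *Suppose $(dB)^2\le\kappa\le d^{O(1)}$, and fix $\varepsilon\in(0,1-\alpha)$. A budget polynomial in $d$ achieves $R_{\rm seq}\le\varepsilon$ for all large $d$ if and only if $d/B=O(\log d)$. In that case, a polynomial budget achieves $R_{\rm one}\le\varepsilon$ for all large $d$ if $\varepsilon>(1-\alpha)/2$, and none does if $\varepsilon<(1-\alpha)/2$.*

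Thus convexity removes the curse of dimensionality only when each variable has at least of order $d/\log d$ levels. Even then, a single stage of polynomial size stops at one half. Table 1 summarizes larger budgets.

Table 1: Leading order of the log budget needed to retain a fraction $(1-\alpha)\Phi(-t)$, for fixed $t>0$, under the growth conditions of Theorem 1.

| Design | $B\ll\sqrt d$ | $B\sim b\sqrt d$ | $B\gg\sqrt d$ |
|---|---|---|---|
| Single-stage, uniform marginals | at least $d/14$ | at least $d/14$ | at least $d/14$ |
| Best single-stage | $3d/B$ | $\big(\frac{3}{2b}+\sqrt{\frac{9}{4b^2}+t^2}\big)\sqrt d$ | $t\sqrt d$ |
| Best sequential | $3d/B$ | $3\sqrt d/b$ | $3d/B$ |

Within this asymptotic setting, the three design questions of Section 1 have the following answers.

- *Placement.* The centers should be clustered. Apart from a bounded number of coordinates, those of (D1) have standard deviation $\sqrt N/2=o(B)$ about the middle of the grid.
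- *Allocation.* The budget should go to many solutions. Polynomially many replications in $\kappa$ suffice at each, and no number of replications makes up for too few solutions.
- *Sequential experimentation.* It improves the exponent when $B$ is at least of order $\sqrt d$, and not on coarser grids.

**Remark 1** *The factor $1-\alpha$ in Theorem 1(c) reflects only the freedom to return the empty set with probability $\alpha$. PS without this device attains $\Phi(-t)$. In particular, neither a tighter cutoff nor a different discrepancy can improve the worst-case exponent in this regime.*

## 6 Conclusions and Discussions

For convex performance functions on a high-dimensional grid, and under the assumptions of Theorem 1, we have found the limiting worst-case fraction of solutions that can be screened with a given budget. Plausible Screening attains the optimal exponents once its experimental set is chosen suitably.

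The results have several limits. They concern simulation effort, and we have not bounded the work of computing the PS subset or its centroid. The constants in Theorems 3 and 4 are not optimized, so the designs indicate scaling and are not tuned procedures. Their guarantees hold with high probability for each fixed $\mu$, and we do not exhibit one deterministic design that serves all $\mu$.

The exact exponent for fixed $B$ remains open, although Proposition 1 shows that the budget is then exponential in $d$. We also leave open the critical window $L\sim3d/B$, the dependence on $\varepsilon$ as $\varepsilon\to0$, and solution spaces other than boxes.

## Appendices

Throughout, $X\sim\pi$, $v={\rm Var}(X_i)=(B^2-1)/12$, and $\sigma^2=B^2/12$, so that $B^2/16\le v\le\sigma^2$. The symbol $C_0$ denotes an absolute constant that may change from line to line. We use two standard facts.

- *Hoeffding's lemma.* A variable $V$ with range of length $\ell$ satisfies $\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2\ell^2/8}$.
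- *The Berry–Esseen theorem.* Consider a sum of independent centered variables, each bounded by $a$, with total variance $s^2$. Its distribution function is uniformly within $C_0a/s$ of that of $\mathcal N(0,s^2)$.

## A Proofs of the Lower Bounds

### A.1 Proof of Lemma 1

For each $y$ that is not a witness against $x$, choose an affine function $\ell_y$ with $\ell_y\le\mu$ on $\mathcal X$, $\ell_y(y)=\mu(y)\ge0$, and $\ell_y(x)\le0$. Let $m$ be the maximum of zero and all the $\ell_y$. Then $m\in\mathscr M$, $m(x)=0=\min m$, and $m=\mu$ at every non-witness.

Run the procedure under $m$ and under $\mu$ with the same internal randomness and the same additive errors. The runs coincide unless the run under $\mu$ simulates a witness. Since $\mathbb P_m(x\in\mathcal S)\ge1-\alpha$, the claim follows. $\square$

### A.2 Proof of Proposition 1

We have

$$\mathbb Ee^{\lambda X_i}=\frac{\sinh(\lambda B/2)}{B\sinh(\lambda/2)}\le\frac{\sinh(\lambda B/2)}{\lambda B/2}\le e^{\lambda^2\sigma^2/2}.$$

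Zero is a median of $X_i$, so $\mathbb E|X_i-y_i|\ge\mathbb E|X_i|\ge(B^2-1)/(4B)$. Hölder's inequality and Hoeffding's lemma give, for $y\in\mathcal X$, $\lambda>0$, and $\beta\in(0,1)$,

$$\log\mathbb E\exp\Big(\lambda\big(\langle y,X\rangle-\tfrac12\|X-y\|_1\big)\Big)\le\frac{\lambda^2\sigma^2\|y\|^2}{2(1-\beta)}-\frac{\lambda d(B^2-1)}{8B}+\frac{\lambda^2dB^2}{32\beta}. \tag{2}$$

Positive scaling does not change witnesses, so take $\mu=\|\cdot\|^2/2$. Using the subgradient $y-\frac12{\rm sign}(x-y)$, we see that a witness $y$ against $x$ satisfies

$$\langle y,x\rangle-\tfrac12\|x-y\|_1>\tfrac12\|y\|^2 .$$

By (2) with $\lambda=B^{-2}$ and $\beta=\frac12$, each fixed $y$ is a witness against $X$ with probability at most

$$\exp\Big(-\frac{3d}{32B}+\frac{d}{16B^2}\Big)\le e^{-d/(16B)} .$$

Take $X$ independent of the whole run and average Lemma 1 over $X$. A union bound gives the first claim.

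A fixed $y$ is also a witness against $X$ with probability at most $\mathbb P(\langle y,X\rangle>\|y\|^2/2)\le e^{-\|y\|^2/(8\sigma^2)}$. For uniform $y$, the variables $y_i^2/\sigma^2$ are independent, lie in $[0,3]$, and have mean at least $3/4$. Since $e^{-s/8}\le1-s/10$ on $[0,3]$, the average of the bound is at most $(37/40)^d\le e^{-d/14}$. $\square$

### A.3 Proof of Theorem 2

*The hard functions.* Fix $\eta\in(0,\frac12)$. For $u\in[0,\sigma]$, let $U$ have independent coordinates equal to $\pm u$ with equal probability. Put

$$q(x)=\tfrac12\|x\|^2-\langle U,x\rangle,\qquad a=\eta\sigma^2L,\qquad Q=3\sigma^2L .$$

Let $F$ be the continuously differentiable function that equals $e^{s/a}$ on $[-Q,Q]$ and is affine on either side of that interval. It is increasing and convex, so $\mu_U=F\circ q\in\mathscr M$.

Up to a constant, $q(x)=\|x-U\|^2/2$, so the range of $q$ is at most $dB^2/2$. Suppose $B\ge3$ and some $x_i$ is not among the two levels nearest $U_i$. Then $q(x)\ge\min q+3/8$, and this covers all but $2^d$ solutions. The slope of $F$ varies by a factor of $e^{6/\eta}$. Hence a positive multiple of $\mu_U$ lies in $\mathscr M_\kappa$ once $\frac43e^{6/\eta}dB^2\le\kappa$, which holds for large $d$. We may ignore this scaling.

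*Witnesses.* The vector $F'(q(y))\big(y-U-\frac12{\rm sign}(x-y)\big)$ is a subgradient of $\mu_U$ at $y$. For $s\ge-Q$ we have $F(s)>0$ and $F(s)/F'(s)=a+(s-Q)_+$. A witness $y$ against $x$ therefore satisfies $q(y)<-Q$ or

$$\langle y-U,x-y\rangle-\tfrac12\|x-y\|_1+a+(q(y)-Q)_+>0 .$$

Let $T\ge0$. If $\langle U,x\rangle\ge T$, then one of the following holds:

$$\langle U,y\rangle-\tfrac12\|y\|^2>Q,\qquad\text{or}\qquad\langle y,x\rangle-\tfrac12\|y\|^2>Q-a, \tag{3}$$

$$\langle y,x\rangle-\tfrac12\|x-y\|_1+\langle U,y\rangle-\|y\|^2>T-a . \tag{4}$$

Fix $y$ and let $x=X$ be independent of $U$. Chernoff's bound with parameter $1/\sigma^2$ shows that each event in (3) has probability at most $e^{-2L}$.

For (4), use (2) with $\beta=\eta$ and $\lambda=2(1-\eta)/(\sigma^2+u^2)\le24/B^2$, together with $\mathbb Ee^{\lambda\langle U,y\rangle}\le e^{\lambda^2u^2\|y\|^2/2}$. The total coefficient of $\|y\|^2$ is then nonpositive. For large $B$, the last two terms of (2) sum to at most $-\lambda(1-\eta)dB/8$. Since $dB/8=\sigma^2L_0/2$, event (4) has probability at most

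$$p=\exp\Big(-(1-\eta)\,\frac{2T-2\eta\sigma^2L+(1-\eta)\sigma^2L_0}{\sigma^2+u^2}\Big).$$

*Part (a).* Take $u=T=0$. For large $d$ we have $L\le L_0$, so $p\le e^{-(1-4\eta)L_0}$. Thus $k(p+2e^{-2L})\to0$ if $\eta$ is small enough. The function $\mu_0$ is deterministic and $X$ is independent of the run, so the union bound applies to sequentially chosen solutions. Lemma 1 gives $\mathbb E[\pi(\mathcal S)]\ge1-\alpha-o(1)$.

*Part (b).* Choose $c>0$ with $L-L_0\ge cL$ for large $d$. Take

$$u^2=\sigma^2\,\frac{L-L_0}{L},\qquad T=\sigma^2(L-L_0+6\eta L).$$

The numerator in $p$ is at least $\sigma^2(2L-L_0+9\eta L)$, and the denominator equals $\sigma^2(2L-L_0)/L$. Hence $p\le e^{-(1-\eta)(1+4.5\eta)L}\le e^{-(1+\eta)L}$.

A single-stage design is independent of $(U,X)$. Apply Lemma 1 on the event $\langle U,X\rangle\ge T$ and average to obtain

$$\mathbb E_U\mathbb E_{\mu_U}[\pi(\mathcal S)]\ge(1-\alpha)\,\mathbb P(\langle U,X\rangle\ge T)-k(p+2e^{-2L}).$$

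The last term tends to zero. The variable $\langle U,X\rangle$ has the distribution of $u\sum_iX_i$. Also $v/\sigma^2\to1$, and

$$\frac{T}{u\sigma\sqrt d}\le\Big(1+\frac{6\eta}{c}\Big)\sqrt{\frac{L(L-L_0)}{d}} .$$

The Berry–Esseen theorem gives $\liminf R_{\rm one}\ge(1-\alpha)\Phi(-(1+6\eta/c)t)$. Let $\eta\downarrow0$. $\square$

## B Auxiliary Results

**Lemma 3 (Change of measure)** *Let $H_1,\dots,H_\ell$ be independent and symmetric under $P$, with $|H_j|\le\eta\le\frac12$. Let $P'$ have density $\prod_j(1+H_j)$ with respect to $P$. Then for every event $E$,*

$$P(E)\ge P'(E)^{1+1/\eta}\exp\Big(-\frac{1+2\eta}{2}\sum_j\mathbb E_PH_j^2\Big).$$

*Proof.* The coefficients of order two and higher in the binomial series of $(1+h)^{1+\eta}$ have absolute value at most $\eta(1+\eta)/2$. By symmetry,

$$\mathbb E(1+H_j)^{1+\eta}\le1+\frac{\eta(1+\eta)}{2(1-\eta^2)}\mathbb EH_j^2\le\exp\Big(\frac{\eta(1+2\eta)}2\mathbb EH_j^2\Big).$$

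Hölder's inequality gives $P'(E)^{1+\eta}\le P(E)^\eta\prod_j\mathbb E(1+H_j)^{1+\eta}$. Rearrange. $\square$

**Lemma 4 (Spread)** *For each $M\ge1$ there is a $c_M\in(0,1]$ with the following property. Let $B\ge1/c_M$. Let $\pi'$ be a product distribution on $\mathcal X$ whose marginal probabilities lie in $[\frac1{2B},\frac3{2B}]$, and let $\nu\le2M\pi'$ be a probability distribution. Then*

$$\mathbb E_\nu\langle g,X-\mathbb E_\nu X\rangle_+\ge c_MB\|g\|\quad\text{for all }g\in\mathbb R^d .$$

*Proof.* Let $\|g\|=1$, $\beta\in(0,1)$, and $B\ge1/\beta$. We claim that under $\pi'$, the variable $\langle g,X\rangle$ falls in any interval of length $2\beta^2B$ with probability at most $C_0\beta$.

If $\|g\|_\infty\le\beta$, this follows from the Berry–Esseen theorem, because each coordinate has variance at least $v/2$. If $|g_i|>\beta$ for some $i$, condition on the other coordinates. Then $X_i$ is confined to at most $2\beta B+1$ levels, and the claim again follows.

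Take $\beta=1/(4C_0M)$. Under $\nu$, the centered variable $\langle g,X-\mathbb E_\nu X\rangle$ exceeds $\beta^2B$ in absolute value with probability at least $\frac12$. Hence $c_M=\beta^2/4$ works. $\square$

The next lemma says that a small random tilt moves coordinate averages in nearly the same way under $\varphi\pi$ as under $\pi$. For $\theta\in\mathbb R^d$, let

$$p_\theta(x)=\prod_{i=1}^d(1+\theta_ix_i/v),$$

which may for now be negative. We write $\mathbb E_\pi$ for expectation over $X$ alone.

**Lemma 5 (Random tilts)** *For all $M\ge1$ and $r\in(0,1)$, there is a $\tau>0$ with the following property. Let $\varphi$ be an $M$-density. Let $\psi_i$ be a 1-Lipschitz function of $x_i$, and put $a_i=\mathbb E_\pi[X_i\psi_i]/v\in[-1,1]$. Let $\theta$ have independent mean-zero coordinates with $\mathbb E[\theta_i^2/v+\theta_i^4/v^2]\le\tau$. Then with probability at least $1-r$, we have $Z\equiv\mathbb E_\pi[\varphi p_\theta]\ge\frac12$ and*

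$$\sum_{i=1}^d\Big(\frac{\mathbb E_\pi[\varphi p_\theta\psi_i]}{Z}-\mathbb E_\pi[\varphi\psi_i]-a_i\theta_i\Big)^2\le r^2B^2 . \tag{5}$$

*Proof.* Put $\tilde X=X/\sqrt v$, $\tilde\theta=\theta/\sqrt v$, and $\tilde\psi_i=(\psi_i-\mathbb E_\pi\psi_i)/\sqrt v$. The variables $\tilde X_i$ and $\tilde\psi_i$ are bounded by $C_0$ and have variance at most one. For $S\subseteq\{1,\dots,d\}$, write $\tilde\theta^S$ and $\tilde X^S$ for products over $S$.

Let $\varphi=\sum_S\varphi_S$ be the orthogonal decomposition in which $\varphi_S$ depends only on the coordinates in $S$ and has mean zero in each of them [Efron and Stein, 1981]. Then $\sum_S\mathbb E_\pi\varphi_S^2=\mathbb E_\pi\varphi^2\le M$.

The products $\tilde\theta^S$ are orthogonal, with second moments at most $\tau^{|S|}$. Since $Z=\sum_S\tilde\theta^S\,\mathbb E_\pi[\varphi_S\tilde X^S]$, we obtain $\mathbb E(Z-1)^2\le\tau M$ for $\tau\le1$.

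Define $V_i=\mathbb E_\pi[\varphi p_\theta(\tilde\psi_i-a_i\tilde\theta_i)]$ and $V_i^0=\mathbb E_\pi[\varphi\tilde\psi_i]$. Bessel's inequality gives $\|V^0\|^2\le M$. We have

$$(\tilde\psi_i-a_i\tilde\theta_i)(1+\tilde\theta_i\tilde X_i)=\tilde\psi_i+E_i,\qquad E_i=\tilde\theta_i(\tilde\psi_i\tilde X_i-a_i)-a_i\tilde\theta_i^2\tilde X_i .$$

Here $E_i$ has mean zero in $X_i$, and its second moment over $(\theta_i,X_i)$ is at most $C_0\tau$. Expanding the other factors of $p_\theta$ gives

$$V_i-V_i^0=\mathbb E_\pi[\varphi_{\{i\}}E_i]+\sum_{S\ne\emptyset,\ i\notin S}\tilde\theta^S\,\mathbb E_\pi\big[\varphi_{S\cup\{i\}}(\tilde\psi_i+E_i)\tilde X^S\big].$$

Given $\theta_i$, these terms are orthogonal. Apply the Cauchy–Schwarz inequality to each inner expectation and sum over $i$. For $\tau\le\frac12$,

$$\mathbb E\|V-V^0\|^2\le C_0\sum_{S\neq\emptyset}|S|\,\tau^{\max\{1,|S|-1\}}\,\mathbb E_\pi\varphi_S^2\le C_0\tau M .$$

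The left side of (5) equals $v\|V/Z-V^0\|^2$. The claim follows from Chebyshev's inequality when $\tau$ is small in terms of $M$ and $r$. $\square$

**Lemma 6 (Location)** *For all $t\ge0$ and $\varepsilon>\Phi(-t)$, there are $M$ and $\rho$ with the following property. Every $A$ with $\pi(A)\ge\varepsilon$ carries an $M$-density $\varphi$ such that*

$$z_\varphi=z'+z'',\qquad\|z'\|\le t\sqrt v,\qquad\|z''\|_1\le\rho\sqrt v .$$

*Proof.* Let $M=2/(\varepsilon-\Phi(-t))$. The means of $M$-densities on $A$ form a nonempty compact convex set $\mathcal Z$. By Bessel's inequality, its elements have norm at most $\sqrt{Mv}$.

If the claim fails, separation gives a unit vector $g$ with

$$\langle g,z\rangle>\sqrt v\,(t+\rho\|g\|_\infty)\quad\text{for all }z\in\mathcal Z .$$

In particular, $\|g\|_\infty\le\sqrt M/\rho$. For large $\rho$, the Berry–Esseen theorem then gives $\pi\{\langle g,x\rangle>t\sqrt v\}\le\Phi(-t)+1/M$. So $A\cap\{\langle g,x\rangle\le t\sqrt v\}$ has mass at least $1/M$. Its centroid lies in $\mathcal Z$ and violates the displayed inequality. $\square$

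## C Proof of Proposition 2

The proof couples the center with a candidate solution that is slightly correlated with it, in the spirit of the kernels of Bubeck et al. [2021]. It then applies a weighted form of the Stein identity for the binomial distribution [Ehm, 1991].

### C.1 Parameters

Choose $\delta>0$ small in terms of $M$ and $\eta$, with $\delta\le\min\{1/160,\,1/(8M),\,\eta\}$. Put $r=c_M\delta/13$ and $\gamma=r/40$. Choose $C$ last. The hypotheses give

$$\kappa\ge B\ge\tfrac12C\log\kappa,\qquad N/B^2\le1/(C\log\kappa).$$

We may therefore take $B$ and $\kappa$ as large, and $N/B^2$ as small, as needed in terms of $M$ and $\eta$.

Let $P$ be the law of $Y$, and put $z=\mathbb EY$ and $s_i^2=Nq_i(1-q_i)$. Then $B/9\le(1-\delta)N/4\le s_i^2\le N/4$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ to $X_i$ makes it uniform on $[-B/2,B/2]$. Since $\varphi\le M$, it follows that $\|z_\varphi\|_\infty\le B/2-B/(2M)$. Consequently, every $y$ in the support of $P$ with $\|y-z\|_\infty\le\delta B$ is interior. Hoeffding's inequality gives

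$$P(\|Y-z\|_\infty>\delta B)\le2d\,e^{-2\delta^2B^2/N}\le\kappa^{-12}. \tag{6}$$

Define

$$h_i=\tfrac12\mathbb E_\pi\big[\varphi\,|X_i-z_i|\big],\qquad b_i=h_i+20\delta B\le B,\qquad\theta_i(y)=\Big(1+\frac{b_i}{s_i^2}\Big)(y_i-z_i).$$

The factors $1+b_i/s_i^2$ lie in $[1,10]$. Finally, put $p_0=\kappa^{-1}e^{-(1+\eta)\Lambda(N)}$.

### C.2 Dilated Centers Often Lie Well Inside $A$

For $\Delta\in\mathbb R_+^d$, let $H_\Delta(x)=\sum_i\Delta_i\big(\frac12|x_i-z_i|-h_i\big)$. Let $\mathcal D$ be the set of $\xi\in\mathbb R^d$ such that, for all $g\in\mathbb R^d$ and $\Delta\in\mathbb R^d_+$,

$$\pi\big\{x\in A:\ \langle g,x-z-\xi\rangle-H_\Delta(x)\ge4rB\|g\|-8\delta B\|\Delta\|_1\big\}\ge p_0 . \tag{7}$$

For fixed $(g,\Delta)$, condition (7) is an upper bound on $\langle g,\xi\rangle$. Hence $\mathcal D$ is closed and convex. We show that

$$P(\theta(Y)\in\mathcal D)\ge\delta . \tag{8}$$

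*The size of the tilt.* Write $\theta=\theta(Y)$. We have $\mathbb E_\pi|X_i|\le B/4$. Bessel's inequality, applied to the functions $X_i$ and to the centered functions $|X_i-z_i|$, gives $h_i\le B/8+\epsilon_i$ with $\epsilon_i\ge0$ and $\sum_i\epsilon_i^2\le C_0MB^2$. Thus

$$s_i^2+b_i\le(1+80\delta)(N/4+B/8)+\epsilon_i .$$

Using $(a+\epsilon)^2\le(1+\delta)a^2+(1+1/\delta)\epsilon^2$, we obtain for large $B$

$$\frac{\mathbb E\|\theta\|^2}{2v}=\frac1{2v}\sum_i\frac{(s_i^2+b_i)^2}{s_i^2}\le(1+C_0\delta)\Lambda(N)+\frac{C_0M}{\delta B}. \tag{9}$$

*A good event.* Consider three conditions:

1. $\|\theta\|^2\le(1+4\delta)\,\mathbb E\|\theta\|^2$.
2. $\|\theta\|_\infty\le10\delta B$.
3. The conclusion of Lemma 5 holds both for $\psi_i=x_i$ and for $\psi_i=|x_i-z_i|$.

The first has probability at least $3\delta$ by Markov's inequality. Lemma 5 applies because $\mathbb E[\theta_i^2/v+\theta_i^4/v^2]\le C_0N/B^2$. By (6) and that lemma, the second or third fails with probability at most $\kappa^{-12}+2r\le2\delta$. All three therefore hold with probability at least $\delta$. Fix such a $\theta$. It remains to show that $\theta\in\mathcal D$.

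Since $|\theta_ix_i/v|\le80\delta\le\frac12$, the measure $\pi'=p_\theta\pi$ is a product distribution of the kind in Lemma 4. The distribution $\nu=\varphi\pi'/Z$ is supported on $A$ and satisfies $\nu\le2M\pi'$. By conditions 2 and 3 and the bound $\|z-z_\varphi\|\le rB$,

$$\|\mathbb E_\nu X-z-\theta\|\le2rB,\qquad\mathbb E_\nu H_\Delta\le6\delta B\|\Delta\|_1 .$$

*Verifying (7).* If $(g,\Delta)=0$, then (7) holds because $\pi(A)\ge1/M\ge p_0$. Otherwise put

$$G=\langle g,X-\mathbb E_\nu X\rangle,\qquad\Psi=\langle g,X-z-\theta\rangle-H_\Delta-4rB\|g\|+8\delta B\|\Delta\|_1 ,$$

and let $\Omega=1+\delta\mathbf 1\{G>0\}\in[1,2]$. Lemma 4 gives $\mathbb E_\nu[\Omega G]=\delta\,\mathbb E_\nu G_+\ge13rB\|g\|$. Since $|H_\Delta|\le B\|\Delta\|_1$, we also have $\mathbb E_\nu[\Omega H_\Delta]\le7\delta B\|\Delta\|_1$. Therefore

$$\mathbb E_\nu[\Omega\Psi]\ge(13-12)\,rB\|g\|+(8-7)\,\delta B\|\Delta\|_1\ge rB(\|g\|+\|\Delta\|_1).$$

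Moreover, $\mathbb E_\nu G^2\le2M\,{\rm Var}_{\pi'}\langle g,X\rangle\le MB^2\|g\|^2$, so

$$\mathbb E_\nu(\Omega\Psi)^2\le C_0MB^2(\|g\|+\|\Delta\|_1)^2 .$$

The Cauchy–Schwarz inequality gives $\nu(\Psi>0)\ge r^2/(C_0M)$. Hence $\pi'(A\cap\{\Psi>0\})\ge r^2/(C_0M^2)$.

Apply Lemma 3 with $H_j=\theta_jX_j/v$ and parameter $80\delta$, and then use condition 1 and (9). For constants $c,c'>0$ depending only on $M$ and $\delta$,

$$\pi(A\cap\{\Psi>0\})\ge c\,\exp\Big(-(1+160\delta)\frac{\|\theta\|^2}{2v}\Big)\ge c'e^{-(1+C_0\delta)\Lambda(N)} .$$

This is at least $p_0$ when $C_0\delta\le\eta$ and $\kappa\ge1/c'$. Thus $\theta\in\mathcal D$, which proves (8).

### C.3 A Weighted Summation by Parts

The function $f(y)={\rm dist}(\theta(y),\mathcal D)$ is convex and 10-Lipschitz on $\mathbb R^d$. Put $\chi=e^{-\gamma f}$ and define the probability distribution

$$W(y)=\frac{P(y)\chi(y)}{\mathbb E\chi(Y)} .$$

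By (8), $\mathbb E\chi(Y)\ge\delta$, and so $W\le P/\delta$. Let $\mathcal C$ be the set of $y$ in the support of $P$ with $\|y-z\|_\infty\le\delta B$ and $f(y)\le rB$. By (6) and $B\ge\frac12C\log\kappa$,

$$W(\mathcal C^c)\le\delta^{-1}\big(\kappa^{-12}+e^{-\gamma rB}\big)\le\kappa^{-10}. \tag{10}$$

On the support of $P$, define

$$\lambda_i^+(y)=1-\frac{q_i(y_i-z_i)}{s_i^2},\qquad\lambda_i^-(y)=1+\frac{(1-q_i)(y_i-z_i)}{s_i^2}.$$

If $y_i$ corresponds to $j$ successes, these equal $(N-j)q_i/s_i^2$ and $j(1-q_i)/s_i^2$. They lie in $[0,3]$, vanish on steps that leave the support, and satisfy $P(y)\lambda_i^+(y)=P(y+e_i)\lambda_i^-(y+e_i)$. Now set

$$\omega_i^\pm(y)=\lambda_i^\pm(y)\max\Big\{1,\frac{\chi(y\pm e_i)}{\chi(y)}\Big\}\le3e^{10\gamma}\le4 .$$

These rates are reversible for $W$:

$$W(y)\,\omega_i^+(y)=W(y+e_i)\,\omega_i^-(y+e_i). \tag{11}$$

For $y\in\mathcal C$, let $g$ and $\Delta$ be the differences of $\mu$ at $y$ from Section 4.1, and define

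$$\Xi(y)=\sum_i\sum_\pm b_i\,\omega_i^\pm(y)\big(\mu(y)-\mu(y\pm e_i)\big)=\sum_ib_i\Big[(\omega_i^--\omega_i^+)g_i-\tfrac12(\omega_i^-+\omega_i^+)\Delta_i\Big].$$

In the sum $\sum_{y\in\mathcal C}W(y)\Xi(y)$, the two contributions of each edge inside $\mathcal C$ cancel by (11). An edge from $\mathcal C$ to a point $y'\notin\mathcal C$ contributes at most $4B\kappa W(y')$ in absolute value, again by (11). Each $y'$ has $2d$ neighbors. Hence, by (10),

$$\sum_{y\in\mathcal C}W(y)\,\Xi(y)\ge-8dB\kappa\cdot\kappa^{-10}\ge-8\kappa^{-8}. \tag{12}$$

### C.4 Comparing the Cut with $\Xi$

Fix $y\in\mathcal C$ and write $u=y-z$ and $\theta=\theta(y)$. Then $|\lambda_i^\pm-1|\le9\delta$, and $b_i(\lambda_i^--\lambda_i^+)=\theta_i-u_i$.

Let $\zeta$ be a subgradient of $f$ at $y$, so that $\|\zeta\|\le10$. Convexity gives $f(y)-f(y\pm e_i)\le|\zeta_i|$, and therefore

$$0\le\omega_i^\pm-\lambda_i^\pm\le2\big(e^{\gamma|\zeta_i|}-1\big)\le4\gamma|\zeta_i| .$$

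Only decreases of $f$ enter this bound, which keeps it free of $d$. The same device is used in concentration inequalities for convex functions [Ledoux, 1997]. Since $40\gamma=r$ and $(1-9\delta)b_i\ge h_i+11\delta B$, we obtain

$$\Xi(y)\le\langle g,\theta-u\rangle+rB\|g\|-\sum_ih_i\Delta_i-11\delta B\|\Delta\|_1 . \tag{13}$$

Some $\xi\in\mathcal D$ lies within distance $rB$ of $\theta$. By (7), there is a set $A_y\subseteq A$ with $\pi(A_y)\ge p_0$ on which

$$\langle g,x-z-\theta\rangle-H_\Delta(x)\ge3rB\|g\|-8\delta B\|\Delta\|_1 . \tag{14}$$

From (1) and $|x_i-y_i|\le|x_i-z_i|+\delta B$,

$$c_\mu(y,x)\ge\big[\langle g,x-z-\theta\rangle-H_\Delta(x)\big]+\Big[\langle g,\theta-u\rangle-\sum_ih_i\Delta_i\Big]-\tfrac12\delta B\|\Delta\|_1 .$$

Bound the first bracket by (14) and the second by (13). This gives

$$c_\mu(y,x)\ge\Gamma(y)\equiv\Xi(y)+2rB(\|g\|+\|\Delta\|_1)\quad\text{for all }x\in A_y . \tag{15}$$

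### C.5 Averaging

Applying (1) with $x$ a minimizer of $\mu$ gives

$$\mu(y)-\min\mu\le\sqrt d\,B(\|g\|+\|\Delta\|_1).$$

So $B(\|g\|+\|\Delta\|_1)\ge d^{-1/2}$ at all but $2^d$ points of $\mathcal C$. Every atom of $P$ is at most $(C_0/\sqrt N)^d$. The exceptional points therefore have $W$-mass at most $\delta^{-1}(2C_0/\sqrt N)^d\le\frac14$. Together with (10) and (12), this yields

$$\sum_{y\in\mathcal C}W(y)\,\Gamma(y)\ge\frac{2r}{\sqrt d}\Big(\frac34-\kappa^{-10}\Big)-8\kappa^{-8}\ge\frac r{\sqrt d}.$$

On $\mathcal C$ we have $\Gamma\le C_0dB\kappa\le C_0\kappa^2$. Since $P\ge\delta W$,

$$P\Big(Y\in\mathcal C,\ \Gamma(Y)\ge\frac r{2\sqrt d}\Big)\ge\frac{\delta r}{C_0\sqrt d\,\kappa^2}\ge\kappa^{-3}.$$

Finally, $r/(2\sqrt d)\ge1/\kappa$ because $\kappa\ge dB$ and $B$ is large. On the event above, (15) shows that $Y$ cuts every solution in $A_Y$. $\square$

## D Proofs of the Guarantees

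### D.1 Proof of Lemma 2

Normal and chi-squared tail bounds give, for an absolute constant $c>0$,

$$\mathbb P(|t_{n-1}|>2\kappa)\le2e^{-\kappa^2/2}+e^{-cn}.$$

Since $k\le e^{\kappa^2/4}$, we have $\mathsf D\le2\kappa$ for large $\kappa$. Apply the same bounds conditionally to each batch. With probability at least $1-\eta$, all batches satisfy $\widehat\sigma_j\le2\kappa$ and $|\widehat\mu_j-\mu(x_j)|\le\kappa^2/\sqrt n$.

On this event, every plausible $m$ is within $5\kappa^2/\sqrt n\le5\kappa^{-5/2}$ of $\mu$ at each simulated solution. We can write

$$c_m(y,x)=\sum_i|x_i-y_i|\,\big(m(y)-m(y-{\rm sign}(x_i-y_i)e_i)\big).$$

If a simulated center $y$ cuts $x$, then $c_m(y,x)\ge\kappa^{-1}-10dB\kappa^{-5/2}>0$ for large $\kappa$. By (1), $x$ minimizes no plausible function. $\square$

### D.2 Proof of Theorem 3

It suffices to take $\eta\le\frac13$ and prove the bound with $(1+3\eta)L_t$ in the exponent. Take $M$ and $\rho$ from Lemma 6 and then $r$ from Proposition 2. Set $J=\lceil4(t^2+\rho^2)/r^2\rceil$. Since $N/B^2\le2(1/B+t/\sqrt d)$, Proposition 2 applies when $C$ is large.

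Let $\pi(A)\ge\varepsilon$, and write $z_\varphi=z'+z''$ as in Lemma 6. Call coordinate $i$ *large* if $|z'_i|>rB/2$ or $|z''_i|>r^2B/(4\rho)$. At most $J$ coordinates are large. Define $w$ and $z$ as follows:

- On large coordinates, let $w_i=z_i$ be an integer nearest to the $i$th coordinate of $z_\varphi$.
- On the others, let $w_i=0$ and $z_i=z_i'$.

For large $B$,

$$\|z-z_\varphi\|\le\tfrac12\sqrt J+\tfrac12rB\le rB,\qquad\|z-w\|\le t\sqrt v,\qquad\|z-w\|_\infty\le\tfrac12rB .$$

Consider the center with $Y_i=w_i+{\rm Bin}(N,q_i)-N/2$, where $q_i=\frac12+(z_i-w_i)/N$. It has mean $z$ and bias at most $r$, so the event in Proposition 2 has probability at least $\kappa^{-3}$ under its law.

Design (D1) uses fair coins instead. Relative to fair coins, the density of the $dN$ biased coins is a product of factors $1\pm(2q_i-1)$, and

$$\frac N2\sum_i(2q_i-1)^2=\frac{2\|z-w\|^2}{N}\le\frac{t^2B^2}{6N}.$$

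The design selects this particular $w$ with probability at least $(d(B+1))^{-J}\ge\kappa^{-2J}$. By Lemma 3, the expected mass of $A$ cut by one center of (D1) is at least

$$\kappa^{-2J-4-3/\eta}\exp\Big(-(1+2\eta)\Big[\Lambda(N)+\frac{t^2B^2}{6N}\Big]\Big).$$

The bracket equals

$$\frac{3d}{2B}+\frac{3dN}{2B^2}+\frac1N\Big(\frac{3d}8+\frac{t^2B^2}6\Big).$$

At $N=N_t$ its value is $L_t$. Since $N_t\le N\le(1+4/B)N_t$, it is at most $(1+4/B)L_t$. For large $B$, the expected mass cut is therefore at least

$$\varrho=\kappa^{-2J-4-3/\eta}\,e^{-(1+3\eta)L_t}.$$

Let $A_j$ be the set of solutions not cut by the first $j$ centers. These sets decrease. While $\pi(A_j)\ge\varepsilon$, the next center removes conditional expected mass at least $\varrho$. The total mass removed is at most one, so

$$K\varrho\;\mathbb P\big(\pi(A_K)\ge\varepsilon\big)\le1 .$$

Take $K=\lceil2/(\eta\varrho)\rceil$ and $k=(2d+1)K$. Then $\log k\le\kappa^2/4$ for large $\kappa$. By Lemma 2, $\mathcal S^{\rm PS}\subseteq A_K$ with probability at least $1-\eta/2$. This proves the guarantee, and the number of replications is at most $k\lceil\kappa^9\rceil$. $\square$

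### D.3 Proof of Theorem 4

Take $r$ from Proposition 2 with $M=2/\varepsilon$. Put $\beta=r^2\varepsilon^2/2$ and allow $T=\lceil1/\beta\rceil$ stages. For large $B$, the bias $1/N$ is at most $r$, and $(1+\eta)\Lambda(\lceil B/2\rceil)\le(1+2\eta)L_0$. Put

$$\varrho=\kappa^{-4}e^{-(1+2\eta)L_0},\qquad K=\lceil2T/(\eta\varrho)\rceil,\qquad k=(2d+1)KT .$$

The cutoff is fixed in advance from $k$, so the PS subsets decrease from stage to stage.

Condition on the history at the start of a stage, and let the current subset be $S$, with $\pi(S)>\varepsilon$. Suppose $A\subseteq S$ and $\pi(S\setminus A)\le\beta$. The uniform density on $A$ is then an $M$-density. By Bessel's inequality, the centroids of $A$ and $S$ differ by at most

$$\sqrt v\,\Big(\frac1{\pi(A)}-\frac1{\pi(S)}\Big)^{1/2}\le B\sqrt{2\beta/\varepsilon^2}=rB .$$

By Proposition 2, as long as the centers of this stage have cut mass at most $\beta$ from $S$, the next center cuts additional expected mass at least $\varrho$. As in Appendix D.2, the stage cuts mass greater than $\beta$ except with probability $1/(K\varrho)\le\eta/(2T)$.

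With probability at least $1-\eta$, this happens at every stage that is run, and the conclusion of Lemma 2 also holds. Each stage then removes mass greater than $\beta$ from $\mathcal S^{\rm PS}$. This cannot happen $T$ times, so the procedure stops with $\pi(\mathcal S^{\rm PS})\le\varepsilon$. Replacing $\eta$ by $\eta/2$ gives the stated budget. $\square$

### D.4 Proof of Theorem 1

Theorem 2 gives part (a) and the lower bound in (c), which is trivial when $t=\infty$. For (b), fix $\varepsilon$ and a small $\eta$. The budget in Theorem 4 is eventually at most $e^L$, because $\log\kappa=o(L)$. Hence $\limsup R_{\rm seq}\le\varepsilon+\eta$.

For the upper bound in (c), choose a finite $t'\in[0,t)$, or $t'=0$ if $t=0$. There is a $c>0$ with $L-L_0\ge cL$ eventually. For $\beta\in(0,c)$, the number $L'=(1-\beta)L$ satisfies

$$L'(L'-L_0)\ge(1-\beta)(1-\beta/c)\,L(L-L_0).$$

For small $\beta$, the right side is eventually at least $t'^2d$. Thus $L_{t'}\le(1-\beta)L$.

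Apply Theorem 3 with $t'$, any $\varepsilon\in(\Phi(-t'),1)$, a small $\eta$, and an error level $\alpha'<\alpha$. Its budget is eventually at most $e^L$. Independently, replace its output by $\emptyset$ with probability $\alpha-\alpha'$. The resulting procedure is valid, and its expected retained fraction is at most $(1-\alpha+\alpha')(\varepsilon+\eta)$. Let $\eta,\alpha'\downarrow0$, $\varepsilon\downarrow\Phi(-t')$, and $t'\to t$.

The upper bounds count all replications, while the lower bounds count only distinct solutions. Both therefore hold under either meaning of $k$. $\square$

### D.5 Proof of Corollary 1

The function $\frac43\|x\|^2$ lies in $\mathscr M_\kappa$. By Proposition 1, $R_{\rm seq}(k)\le\varepsilon$ requires $k\ge(1-\alpha-\varepsilon)e^{d/(16B)}$. A polynomial budget thus forces $d/B=O(\log d)$.

Conversely, suppose $d/B=O(\log d)$. Theorem 4 then gives a polynomial sequential budget. Theorem 3 with $t=0$, randomized as in Appendix D.4, gives a polynomial single-stage budget for every $\varepsilon>(1-\alpha)/2$.

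Finally, Theorem 2(b) with $k=\lceil\exp(d^{1/4})\rceil$ and $t=0$ gives $\liminf R_{\rm one}\ge(1-\alpha)/2$. Since $R_{\rm one}$ is nonincreasing in $k$, the same bound holds for every polynomial budget. $\square$
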